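# Exact Iteration Exponents of Full Nesterov-Todd Step Infeasible Interior-Point Methods for Ill-Posed Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic iteration bound of the infeasible full Nesterov-Todd step algorithm for second-order cone optimization presupposes an optimal primal-dual pair with vanishing duality gap. We determine what happens if no such pair exists, assuming only that neither problem is strongly infeasible. The smallest $\varepsilon$-solution has size $\Theta(\varepsilon^{-\alpha})$. For $N$ cones of arbitrary dimensions, the exponents $\alpha$ that occur are exactly the fractions $p/q$ with $0\le p\le 2^N$ and $1\le q\le 2^N$. If $\alpha>0$, the algorithm with dynamic updates of the barrier parameter takes $\Theta(\varepsilon^{-\alpha/2})$ steps. No method that takes Newton steps in a fixed wide neighborhood of the same path has a better order. More generally, let the barrier parameter be proportional to the $\kappa$-th power of the infeasibility, with $\kappa\in(0,1]$ rational. Then the number of steps is $\Theta(\varepsilon^{-(\alpha+\kappa-1)/(2\kappa)})$ if $\alpha+\kappa>1$, and $O(\log(1/\varepsilon))$ otherwise. The constants in these estimates depend on the problem and the parameters, but not on $\varepsilon$.

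## 1 Introduction

Let $\mathcal K=\mathcal L^1\times\dots\times\mathcal L^N\subseteq\mathbf R^n$ be a product of second-order cones
$$\mathcal L^j=\{(x_1;\bar x)\in\mathbf R^{n_j}: x_1\ge\|\bar x\|\},\qquad n_j\ge2 .$$
We consider the second-order cone optimization (SOCO) problem and its dual,
$$(P)\quad \min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad\quad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},$$
where $A\in\mathbf R^{m\times n}$ has full row rank. An *$\varepsilon$-solution* is a triple $(x,y,s)$ with $x,s\in\mathcal K$ and
$$\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\varepsilon .$$

Zangiabadi, Gu and Roos [16] extended the full-step infeasible interior-point method (IIPM) of Roos [12] from linear optimization to SOCO. General symmetric cones were treated in [5]. The method starts at $x=s=\zeta e$ and uses full Nesterov-Todd (NT) steps to follow the centers of a family of perturbed problems. It reduces the infeasibility $\nu$ and the barrier parameter $\mu$ at the same rate. If some optimal pair with vanishing gap satisfies $x^*+s^*\preceq\zeta e$, it needs $O(N\log(N/\varepsilon))$ steps.

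For a feasible pair of linear problems such a $\zeta$ always exists. In SOCO it may not, because an optimal value can be unattained and the duality gap can be positive. A problem can also be weakly infeasible, that is, infeasible but feasible up to arbitrarily small residuals [6]. In all these cases the path is still there, and it still leads to $\varepsilon$-solutions. For this situation [16] only offers an informal argument that the algorithm must break down.

The closest earlier result is due to Tsuchiya et al. [14]. They proved that the IIPMs of Zhang [17] and of Potra and Sheng [11] for semidefinite optimization still drive the residuals and $x^Ts$ to zero on such problems, and they located the limiting objective values. To our knowledge no rate has been established. Self-dual embeddings deal with ill-posed problems by following a different path [7]. Exponents governed by powers of two are known from error bounds [13], from the convergence of the feasible central path [1], and from semidefinite problems with large solutions [10].

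The aim of this paper is to answer the following question. *If no valid $\zeta$ exists, how many full NT-steps does the path cost, and what does the number of cones say about this cost?* Throughout we assume that neither problem is strongly infeasible:
$$\inf_{x\in\mathcal K}\|b-Ax\|=0,\qquad \inf_{y,\ s\in\mathcal K}\|c-A^Ty-s\|=0. \tag{1}$$

We show that the smallest $\varepsilon$-solution has size $\Theta(\varepsilon^{-\alpha})$ for some $\alpha\ge0$. The case $\alpha=0$ is exactly the one covered by [16]. Whatever the dimensions $n_j$ are, $\alpha$ belongs to
$$\mathcal F_N:=\{p/q:\ p,q\in\mathbf Z,\ 0\le p\le2^N,\ 1\le q\le 2^N\},$$
and every element of $\mathcal F_N$ occurs (Theorem 3.8). If $\alpha>0$, following the path takes $\Theta(\varepsilon^{-\alpha/2})$ steps, the square root of the size of the smallest $\varepsilon$-solution (Theorem 4.5). The lower bound allows every scaling of the Newton system, damped steps and wide neighborhoods.

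The slowdown is caused by the coupling of $\mu$ and $\nu$, so we analyze all couplings $\mu=\zeta^2\nu^\kappa$ with rational $\kappa\in(0,1]$ at once. It turns out that $\kappa=2^{-N}$ is the largest exponent that gives a logarithmic bound on all feasible pairs with $N$ cones and no duality gap (Corollary 4.7).

Section 2 collects the facts that we need about the cone, the perturbed problems and the NT-step. The exponent $\alpha$ is studied in Section 3, and the algorithm in Section 4. Section 5 comments on the scope of the results. Two technical lemmas are proved in the appendix.

We use the following notation. The interior of $\mathcal K$ is $\mathcal K_+$, the relation $x\preceq s$ means $s-x\in\mathcal K$, and ";" stacks vectors in a column. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $A,b,c,\mathcal K$ and on the parameters $\zeta,\kappa,\gamma$. They never depend on $\varepsilon$, $\nu$, $\theta$ or the iterates. We also write $f\asymp g$ for $f=\Theta(g)$.

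## 2 Preliminaries

### 2.1 The cone and its rescaling

We use the Jordan algebra of $\mathcal K$ as presented in [16, Section 2]. In each block $x\circ s=(x^Ts;\,x_1\bar s+s_1\bar x)$, the identity element is $(1;0)$, and the eigenvalues of $x$ are $x_1\pm\|\bar x\|$. The identity element $e$ of the product algebra satisfies $e^Te=N$ and $e^T(x\circ s)=x^Ts$. The norm $\|x\|_F=\sqrt2\|x\|$ is the 2-norm of the vector of all $2N$ eigenvalues. Hence $\|u\|_F\le2e^Tu$ for $u\in\mathcal K$.

For $u\in\mathcal K_+$ the quadratic representation $P(u)$ is a symmetric positive definite automorphism of $\mathcal K$. Any $x,s\in\mathcal K_+$ have a unique scaling point $w\in\mathcal K_+$ with $P(w)s=x$. Given $\mu>0$, we put
$$v:=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \delta(x,s;\mu):=\tfrac12\|v^{-1}-v\|_F .$$
If $x\circ s=\mu e$, then $v=e$.

**Lemma 2.1** *For every $u\in\mathcal K$,*
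$$\|P(w)^{-1/2}u\|_F\le\frac{2u^Ts}{\sqrt\mu\,\lambda_{\min}(v)},\qquad u\preceq\frac{2u^Ts}{\mu\lambda_{\min}(v)^2}\,x .$$
*The same holds with $x$ and $s$ interchanged and $P(w)^{1/2}$ in place of $P(w)^{-1/2}$.*

**Proof:** The vector $\tilde u=P(w)^{-1/2}u$ lies in $\mathcal K$, so $u^Ts=\sqrt\mu\,\tilde u^Tv\ge\sqrt\mu\,\lambda_{\min}(v)\,e^T\tilde u$. This gives the first inequality. The second follows by applying $P(w)^{1/2}$ to $\tilde u\preceq\|\tilde u\|_F\,e\preceq\|\tilde u\|_F\,v/\lambda_{\min}(v)$. The last statement follows by symmetry. □

### 2.2 The perturbed problems

Fix any $\zeta>0$, and let $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For $0\le\nu\le1$ we say that $(x,y,s)$ has *level $\nu$* if
$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0,\qquad x,s\in\mathcal K .$$
These triples are the feasible solutions of the perturbed problems $(P_\nu)$ and $(D_\nu)$ of [16]. Since $A$ has full row rank, they satisfy $\|y\|=O(1+e^Ts)$.

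**Lemma 2.2** *There is a constant $C_0>0$ with the following property. Let $x,s\in\mathcal K$, let both residuals of $(x,y,s)$ have norm at most $\varepsilon$, and let $0<C_0\varepsilon\le\nu\le1$. Then there is a triple $(x',y',s')$ of level $\nu$ with $x',s'\in\mathcal K_+$, $x'=(1-\nu)x+O(\nu)$ and $s'=(1-\nu)s+O(\nu)$.*

**Proof:** Take $y'=(1-\nu)y$ and
$$x'=(1-\nu)\big(x+A^T(AA^T)^{-1}(b-Ax)\big)+\nu\zeta e,\qquad s'=(1-\nu)(c-A^Ty)+\nu\zeta e .$$
The linear equations of level $\nu$ hold. Both $x'-(1-\nu)x$ and $s'-(1-\nu)s$ have the form $\nu\zeta e+O(\varepsilon)$, so they lie in $\mathcal K_+$ if $C_0$ is large enough. □

By (1) and Lemma 2.2, the perturbed problems are strictly feasible for every $\nu\in(0,1]$. Hence for each $\mu>0$ there is a unique triple of level $\nu$ with $x\circ s=\mu e$, and it depends continuously on $(\mu,\nu)$ [4]. These triples form the surface of centers introduced for linear optimization in [8].

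For rational $\kappa\in(0,1]$ we denote the center with $\mu=\zeta^2\nu^\kappa$ by $(x_\kappa(\nu),y_\kappa(\nu),s_\kappa(\nu))$, and we call this curve the *$\kappa$-path*. The path of [16] is the 1-path, for which we omit the subscript. The coordinates of a $\kappa$-path are semialgebraic functions of $\nu$. For small $\nu>0$ they are therefore given by convergent Puiseux series $\sum_{i\ge i_0}a_i\nu^{i/d}$ [3], which may be differentiated term by term.

To each triple we attach the number
$$\psi:=(r_b^0)^Ty-(r_c^0)^Tx ,$$
and $\psi_\kappa(\nu)$ denotes its value on the $\kappa$-path. The next lemma is a two-level form of the standard orthogonality argument for IIPMs (cf. [16, Lemma 4.8]).

**Lemma 2.3** *If $(x,y,s)$ has level $\nu$ and $(x',y',s')$ has level $\nu'$, then*
$$0\le x^Ts'+x'^Ts=x^Ts+x'^Ts'+(\nu-\nu')(\psi'-\psi). \tag{2}$$
*Moreover, with $\psi^0=-\zeta e^Tr_c^0$,*
$$\zeta e^T(x+s)=x^Ts+N\zeta^2+(1-\nu)(\psi-\psi^0). \tag{3}$$

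**Proof:** We have $A(x-x')=-(\nu-\nu')r_b^0$ and $s-s'=-A^T(y-y')-(\nu-\nu')r_c^0$. Hence $(x-x')^T(s-s')=(\nu-\nu')(\psi-\psi')$, which is the equality in (2). The inequality holds because $\mathcal K$ is self-dual. Taking the triple $(\zeta e,0,\zeta e)$ of level 1 for $(x',y',s')$ gives (3). □

### 2.3 Newton steps

Let $(x,y,s)$ have level $\nu$, with $x,s\in\mathcal K_+$. Given targets $\nu^+,\mu^+$ and a scaling $u\in\mathcal K_+$, the Newton system reads
$$\begin{aligned}
A\Delta x&=(\nu-\nu^+)r_b^0,\\
A^T\Delta y+\Delta s&=(\nu-\nu^+)r_c^0,\\
P(u)x\circ P(u^{-1})\Delta s+P(u^{-1})s\circ P(u)\Delta x&=\mu^+e-P(u)x\circ P(u^{-1})s .
\end{aligned}\tag{4}$$
The choice $u=w^{-1/2}$ gives the NT-step, which is always uniquely defined. In terms of $d_x=P(w)^{-1/2}\Delta x/\sqrt\mu$ and $d_s=P(w)^{1/2}\Delta s/\sqrt\mu$, its third equation is
$$d_x+d_s=(\mu^+/\mu)\,v^{-1}-v. \tag{5}$$
A *centering step* is a full NT-step with $\nu^+=\nu$ and $\mu^+=\mu$.

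**Proposition 2.4** ([16, Lemmas 3.3, 3.5, 4.2, 4.4, 4.9 and (61)]) *Let $\delta=\delta(x,s;\mu)$.*

*(i) If (5) holds with $0<\mu^+\le\mu$ and $\|d_x\|_F^2+\|d_s\|_F^2\le\mu^+/\mu$, then the full step stays in $\mathcal K_+\times\mathcal K_+$ and $\delta(x+\Delta x,s+\Delta s;\mu^+)\le1/\sqrt2$.*

*(ii) If $\delta\le1/\sqrt2$, a centering step yields $x^+,s^+\in\mathcal K_+$ with $(x^+)^Ts^+=N\mu$ and $\delta(x^+,s^+;\mu)\le\delta^2$.*

*(iii) All eigenvalues of $v$ lie in $[1/\rho,\rho]$, where $\rho=\delta+\sqrt{1+\delta^2}$.*

In [16], part (i) is written with $\mu^+/\mu=1-\theta$. Its proof uses only equation (5).

## 3 The growth exponent

### 3.1 Definition and first properties

By the Puiseux expansion of the 1-path, there is a rational number $\alpha\ge0$ such that
$$1+e^T(x(\nu)+s(\nu))\asymp\nu^{-\alpha}\qquad(\nu\downarrow0).$$
We call $\alpha$ the *growth exponent* of $(P)$ and $(D)$. By (3) we have $\psi(\nu)=O(\nu^{-\alpha})$, and $\psi(\nu)\asymp\nu^{-\alpha}$ if $\alpha>0$.

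**Lemma 3.1** *Every triple $(x,y,s)$ of sufficiently small level $\nu>0$ satisfies*
$$1+e^T(x+s)+x^Ts/\nu=\Omega(\nu^{-\alpha}).$$

**Proof:** We may assume $\alpha>0$. Applying (2) to the point of the 1-path at level $2\nu$ and the given triple, we get $\psi(2\nu)\le\psi+2N\zeta^2+x^Ts/\nu$. By (3), $\psi\le\psi^0+\zeta e^T(x+s)/(1-\nu)$. Since $\psi(2\nu)\asymp\nu^{-\alpha}$, the lemma follows. □

Let $R(\varepsilon)$ be the infimum of the *size* $1+e^T(x+s)$ over all $\varepsilon$-solutions.

**Lemma 3.2** *(i) $R(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\downarrow0$. In particular, $\alpha$ does not depend on $\zeta$.*

*(ii) $\alpha=0$ if and only if $(P)$ and $(D)$ have optimal solutions with vanishing duality gap.*

*(iii) If $(P)$ and $(D)$ are feasible, then $\alpha\le1$. If their optimal values also coincide, then $\alpha<1$.*

**Proof:** The point of the 1-path at level $\nu$ is an $O(\nu)$-solution, so $R(\varepsilon)=O(\varepsilon^{-\alpha})$. Conversely, Lemma 2.2 turns an $\varepsilon$-solution of size $R$ into a triple of level $C_0\varepsilon$ with size $O(R)$ and $x'^Ts'=O(\varepsilon R)$. Lemma 3.1 then gives $R=\Omega(\varepsilon^{-\alpha})$. This proves (i).

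If an optimal pair with vanishing gap exists, then $R(\varepsilon)$ is bounded and $\alpha=0$. If $\alpha=0$, the path is bounded, and its limit is such a pair. This proves (ii).

Finally, let $(x',y',s')$ have level 0. By (2), $\nu\psi(\nu)\le x'^Ts'+O(\nu)$. Hence $\limsup_{\nu\downarrow0}\nu\psi(\nu)$ is at most the duality gap, which implies (iii). □

**Lemma 3.3** *There is a number $\omega$ such that $c^Tx(\nu)=\omega+O(\nu^{1-\alpha})$ and $b^Ty(\nu)=\omega+O(\nu^{1-\alpha})$.*

**Proof:** Let $\nu'\in\{\nu,\nu/2\}$. By (2), $0\le x(\nu)^Ts(\nu')=O(\nu^{1-\alpha})$. On the other hand,
$$x(\nu)^Ts(\nu')=(c-\nu'r_c^0)^Tx(\nu)-(b-\nu r_b^0)^Ty(\nu').$$
So $c^Tx(\nu)-b^Ty(\nu')=O(\nu^{1-\alpha})$ for both values of $\nu'$. Subtracting, we get $b^Ty(\nu)-b^Ty(\nu/2)=O(\nu^{1-\alpha})$. A term $a\nu^\sigma$ of the series of $b^Ty(\nu)$ contributes $a(1-2^{-\sigma})\nu^\sigma$ to this difference. Therefore every term with $\sigma\ne0$ and $\sigma<1-\alpha$ vanishes, and we may take the constant term for $\omega$. □

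### 3.2 Restrictions on the exponent

Each cone ties at most three exponents of a Puiseux series together, through one midpoint relation. If $\alpha\notin\mathcal F_N$, these $N$ relations cannot determine $\alpha$, and we can move the exponents so as to obtain a curve that grows more slowly.

**Lemma 3.4** *Let $\alpha>0$ with $\alpha\notin\mathcal F_N$, and let $\mathcal U$ be a linear subspace of $\mathbf R^{n+3}$. Let $u(\nu)=(x(\nu);1;\nu;g(\nu))$ be any convergent Puiseux series such that, for small $\nu>0$,*
$$u(\nu)\in\mathcal U,\qquad x(\nu)\in\mathcal K_+,\qquad x(\nu)=O(\nu^{-\alpha}),\qquad g(\nu)=O(\nu^{1-\alpha}). \tag{6}$$
*Then some curve $(\tilde x(\nu);1;\nu;\tilde g(\nu))$ satisfies (6) with $\alpha$ replaced by a number $\alpha'\in(0,\alpha)$.*

**Proof:** Write $u(\nu)=\sum_\sigma\nu^\sigma u_\sigma$, with $u_\sigma=0$ for exponents that do not occur. Every coefficient $u_\sigma$ belongs to $\mathcal U$.

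Consider the $j$-th block of $x(\nu)$, and let $\sigma_j^-$ be its leading exponent. The leading coefficient is a nonzero vector in $\mathcal L^j$. If it is an interior point, put $\sigma_j^0=\sigma_j^+=\sigma_j^-$.

Otherwise, choose linear coordinates $(\xi,\eta,\chi)$ in which the interior of $\mathcal L^j$ is $\{\xi>0,\ \xi\eta>\|\chi\|^2\}$ and the leading coefficient is $(\xi_0,0,0)$, with $\xi_0>0$. Then $\eta(\nu)$ has a leading term $\eta_0\nu^{\sigma_j^+}$ with $\eta_0>0$ and $\sigma_j^+>\sigma_j^-$. Put $\sigma_j^0=(\sigma_j^-+\sigma_j^+)/2$. Since $\xi\eta>\|\chi\|^2$, the series $\chi(\nu)$ has no exponent below $\sigma_j^0$, and its coefficient $\chi_0$ at $\sigma_j^0$ satisfies
$$\|\chi_0\|^2\le\xi_0\eta_0. \tag{7}$$

Let $\Sigma$ consist of $0,\ 1,\ -\alpha,\ 1-\alpha$ and all the numbers $\sigma_j^-,\sigma_j^0,\sigma_j^+$. By Lemma A.1 there are $\alpha'\in(0,\alpha)$ and a strictly increasing map $z:\Sigma\to\mathbf R$ with
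$$z(0)=0,\quad z(1)=1,\quad z(-\alpha)=-\alpha',\quad z(1-\alpha)=1-\alpha',\quad z(\sigma_j^-)+z(\sigma_j^+)=2z(\sigma_j^0)$$
for all $j$. Define
$$\tilde u(\nu):=\sum_{\sigma\in\Sigma}\pi(\sigma)\,\nu^{z(\sigma)}u_\sigma,\qquad \pi(\sigma):=2^{\sigma(\sigma-1)} .$$
This curve lies in $\mathcal U$. Since $\pi(0)=\pi(1)=1$, it has the form $(\tilde x;1;\nu;\tilde g)$. Since $z$ is increasing, $\tilde x=O(\nu^{-\alpha'})$ and $\tilde g=O(\nu^{1-\alpha'})$.

It remains to show that $\tilde x(\nu)\in\mathcal K_+$ for small $\nu$. This is clear for a block whose leading coefficient is interior. In any other block $\tilde\xi>0$ for small $\nu$, and
$$\tilde\xi\tilde\eta-\|\tilde\chi\|^2=\nu^{2z(\sigma_j^0)}\Big(\pi(\sigma_j^-)\pi(\sigma_j^+)\,\xi_0\eta_0-\pi(\sigma_j^0)^2\|\chi_0\|^2+o(1)\Big).$$
As $\log\pi$ is strictly convex, $\pi(\sigma_j^-)\pi(\sigma_j^+)>\pi(\sigma_j^0)^2$. By (7), the right-hand side is therefore positive for small $\nu$. □

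**Lemma 3.5** *The growth exponent belongs to $\mathcal F_N$.*

**Proof:** Suppose that it does not, so in particular $\alpha>0$. With $\omega$ as in Lemma 3.3, consider the subspaces
$$\begin{aligned}
\mathcal U_P&=\{(x;h;t;g):\ Ax=hb-tr_b^0,\ \ g=c^Tx-h\omega\},\\
\mathcal U_D&=\{(s;h;t;g):\ A^Ty+s=hc-tr_c^0,\ \ g=b^Ty-h\omega\ \text{ for some }y\}.
\end{aligned}$$
By Lemma 3.3, the primal and the dual part of the 1-path give curves that satisfy (6) in $\mathcal U_P$ and $\mathcal U_D$. Apply Lemma 3.4 to each of them, and let $\alpha'<\alpha$ be the larger of the two new exponents.

For small $\nu$ we obtain triples $(\tilde x,\tilde y,\tilde s)$ of level $\nu$ and size $O(\nu^{-\alpha'})$, with $c^T\tilde x-b^T\tilde y=O(\nu^{1-\alpha'})$. Hence
$$\tilde x^T\tilde s=(c-\nu r_c^0)^T\tilde x-(b-\nu r_b^0)^T\tilde y=O(\nu^{1-\alpha'}).$$
This contradicts Lemma 3.1. □

### 3.3 Every fraction occurs

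Let $k,l$ be coprime positive integers with $k+l\le2^N$. Lemma A.2 describes the inequality $\xi^k\eta^l\ge1$ by a set
$$S=\{y=(\xi;\eta;u_1;\dots;u_{N-1}):\ c-A^Ty\in\mathcal K\}$$
that uses $N$ three-dimensional cones and has a strictly feasible point $y^\circ$. From it we form three problems of type $(D)$:

- (a) maximize $-\eta$ over $S$;
- (b) fix $\eta=0$, by deleting the corresponding row of $A$, and maximize $-\xi$;
- (c) take $k=l=1$, fix $\eta=0$, and use the objective 0.

**Lemma 3.6** *These problems and their duals satisfy (1). Their growth exponents are $l/(k+l)$, $(k+l)/k$ and $1$, respectively. In case (a) both problems are feasible and there is no duality gap.*

**Proof:** For $t\ge1$, minimize $\xi+t\eta$ over $S$. By Lemma A.2 the minimum is attained at a point $y_t$ with
$$\xi_t\asymp t^{l/(k+l)},\qquad\eta_t\asymp t^{-k/(k+l)},\qquad\|y_t\|=O(t^{l/(k+l)}).$$
Put $s_t=c-A^Ty_t$. By strict feasibility and conic duality [2], there is $x_t\in\mathcal K$ with $Ax_t=-(1;t;0)$ and $x_t^Ts_t=0$. Then $x_t^T(c-A^Ty^\circ)\le\xi^\circ+t\eta^\circ$, so $x_t=O(t)$.

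In case (a), $(x_t/t,y_t,s_t)$ is a $(1/t)$-solution of size $O(t^{l/(k+l)})$. In case (b), after dropping $\eta_t$, the triple $(x_t,y_t,s_t)$ is an $O(t^{-k/(k+l)})$-solution of size $O(t)$. In case (c), $(0,y_t,s_t)$ likewise gives an $O(t^{-1/2})$-solution of size $O(t^{1/2})$. This proves (1). By Lemma 3.2(i), it also shows that $\alpha$ is at most the stated value in each case.

For the reverse inequalities, consider $y(\nu)$ on the 1-path, with $\eta(\nu)=0$ inserted in cases (b) and (c). The vector $c-A^Ty(\nu)$ is within distance $O(\nu)$ of $\mathcal K$. So $(1-C\nu)y(\nu)+C\nu y^\circ\in S$ for a suitable constant $C$ and small $\nu$. Therefore
$$\big(\max\{\xi(\nu),0\}+O(\nu)\big)^k\big(\max\{\eta(\nu),0\}+O(\nu)\big)^l\ge1. \tag{8}$$
In case (c) this gives $\xi(\nu)=\Omega(1/\nu)$, so $\alpha\ge1$. In case (b) it gives $\xi(\nu)=\Omega(\nu^{-l/k})$, whereas $\xi(\nu)=O(1+\nu^{1-\alpha})$ by Lemma 3.3. So $\alpha\ge1+l/k$.

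In case (a) we already know that $\alpha<1$. Every $\hat y\in S$ satisfies
$$0\le x(\nu)^T(c-A^T\hat y)=c^Tx(\nu)-b^T\hat y+O(\nu),$$
whence $\omega\ge\sup_{\hat y\in S}b^T\hat y=0$. By Lemma 3.3, $\max\{\eta(\nu),0\}=O(\nu^{1-\alpha})$. Since $\xi(\nu)=O(\nu^{-\alpha})$, inequality (8) forces $l(1-\alpha)\le k\alpha$, that is, $\alpha\ge l/(k+l)$.

Finally, problem (a) is strictly feasible and bounded. By conic duality its dual is feasible and has the same value. □

**Example 3.7** The exponent 1 also occurs for feasible pairs. Consider the following variant of a familiar example with a duality gap [2]. Problem $(D)$ maximizes $\eta$ subject to $(\xi;\xi;\eta)\in\mathcal L^1$ and $(1-\eta;0)\in\mathcal L^2$. Problem $(P)$ minimizes $x_4$ subject to $x_1+x_2=0$, $x_4-x_3=1$ and $x\in\mathcal L^1\times\mathcal L^2$. The optimal values are 0 and 1.

Suppose that $\alpha<1$. Along the path, $x_3^2\le(x_1+x_2)(x_1-x_2)=O(\nu^{1-\alpha})$, and in the same way $s_3^2=O(\nu^{1-\alpha})$. Then $c^Tx(\nu)\to1$ and $b^Ty(\nu)\to0$, contrary to Lemma 3.3. Together with Lemma 3.2(iii), this gives $\alpha=1$.

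The exponent 0 occurs for $b=0$ and $c=e$. Thus Lemmas 3.2, 3.5 and 3.6 prove our first main result.

**Theorem 3.8** *For every SOCO pair with $N$ cones that satisfies (1), one has $R(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $\alpha\in\mathcal F_N$. Conversely, every element of $\mathcal F_N$ is the growth exponent of such a pair with $N$ three-dimensional cones. The growth exponents of feasible pairs with $N$ cones and no duality gap are exactly the elements of $\mathcal F_N\cap[0,1)$.*

For instance, a single cone of any dimension admits only the exponents $0,\ \tfrac12,\ 1$ and $2$.

## 4 A full NT-step algorithm with dynamic updates

In this section $\kappa\in(0,1]$ is a fixed rational number, a triple of level $\nu$ is always paired with $\mu=\zeta^2\nu^\kappa$, and
$$\beta:=\tfrac12\max\{\alpha+\kappa-1,\ 0\}.$$

### 4.1 The algorithm

The *feasibility step with parameter $\theta$* is the full NT-step with $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)^\kappa\mu$. The algorithm in Figure 1 selects $\theta$ by the test
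$$\|d_x\|_F^2+\|d_s\|_F^2\le\tfrac12. \tag{9}$$
The matrix of system (4) does not depend on $\theta$, so all trial values share one factorization. No knowledge of $\alpha$ is needed. For $\kappa=1$ this is the algorithm of [16], with a variable $\theta$ and exactly three centering steps.

```
Input:  accuracy ε > 0;  ζ > 0;  rational κ in (0,1].
begin
  x := ζe;  y := 0;  s := ζe;  ν := 1;  μ := ζ²;
  while (x,y,s) is not an ε-solution do
  begin
    θ := the largest of 1/2, 1/4, 1/8, ... that satisfies (9);
    take the feasibility step with parameter θ;
    ν := (1-θ)ν;  μ := ζ² ν^κ;
    take three centering steps;
  end
end
```
*Figure 1: Infeasible algorithm with dynamic updates.*

Since $\mu^+/\mu\ge\frac12$, Proposition 2.4 shows that $\delta\le1/\sqrt2$ after the feasibility step. After the three centering steps we have $\delta\le1/16$ and $x^Ts=N\mu$. Lemma 4.3 below shows that a suitable $\theta$ always exists.

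### 4.2 The separation of two centers

For $0<\nu'\le\nu\le1$ we define
$$E(\nu,\nu'):=x_\kappa(\nu)^Ts_\kappa(\nu')+x_\kappa(\nu')^Ts_\kappa(\nu).$$
Both the upper and the lower iteration bound come from the following estimate.

**Lemma 4.1** *(i) For $0<\nu\le1$ and $0<\theta\le\frac12$ one has $E(\nu,(1-\theta)\nu)=O\big(\nu^\kappa(1+\theta^2\nu^{-2\beta})\big)$.*

*(ii) If $\beta>0$, then $\psi_\kappa(\nu)\asymp\nu^{-\alpha}$, and $E(\nu,(1-\theta)\nu)=\Omega(\theta^2\nu^{\kappa-2\beta})$ for all sufficiently small $\nu$ and all $\theta\in[0,1)$.*

**Proof:** Apply (2) to the $\kappa$-path at level $\nu$ and the 1-path at level $\nu/2$. This gives $\psi_\kappa(\nu)\le\psi(\nu/2)+O(\nu^{\kappa-1})$. By (3), $\psi_\kappa(\nu)$ is bounded below for small $\nu$. Hence
$$\psi_\kappa(\nu)=O(\nu^{-\alpha}+\nu^{\kappa-1})=O(\nu^{\kappa-1-2\beta}),$$
and termwise differentiation yields $d\psi_\kappa/d\nu=O(\nu^{\kappa-2-2\beta})$. With $\nu'=(1-\theta)\nu$, identity (2) reads
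$$E(\nu,\nu')=N\zeta^2(\nu^\kappa+\nu'^\kappa)+\theta\nu\,\big(\psi_\kappa(\nu')-\psi_\kappa(\nu)\big). \tag{10}$$
The mean value theorem now proves (i) for small $\nu$. If $\nu$ is bounded away from 0, then (i) follows from the continuity of the path.

Let $\beta>0$. Then both 1 and $\nu^{\kappa-1}$ are $o(\nu^{-\alpha})$. Lemma 3.1 shows that the $\kappa$-path has size $\Omega(\nu^{-\alpha})$, so $\psi_\kappa(\nu)\asymp\nu^{-\alpha}$ by (3). Consequently $-d\psi_\kappa/d\nu\asymp\nu^{-\alpha-1}$ for small $\nu$. The last term of (10) is then $\Omega(\theta^2\nu^{1-\alpha})$, and $1-\alpha=\kappa-2\beta$. □

Let $0<\gamma\le1$. A triple of level $\nu>0$ is called *$\gamma$-central* if
$$x,s\in\mathcal K_+,\qquad\lambda_{\min}(v)^2\ge\gamma,\qquad x^Ts\le N\mu/\gamma .$$
Such a triple also satisfies $x^Ts\ge N\gamma\mu$. By Proposition 2.4(iii), every triple with $\delta\le1/\sqrt2$ is $\frac14$-central.

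**Lemma 4.2** *Let $\Gamma=4N/\gamma^2$. Every $\gamma$-central triple of level $\nu$ satisfies*
$$\Gamma^{-1}x_\kappa(\nu)\preceq x\preceq\Gamma x_\kappa(\nu),\qquad\Gamma^{-1}s_\kappa(\nu)\preceq s\preceq\Gamma s_\kappa(\nu).$$

**Proof:** By (2) with $\nu'=\nu$, we have $x^Ts_\kappa(\nu)+x_\kappa(\nu)^Ts=x^Ts+N\mu\le2N\mu/\gamma$. Lemma 2.1 at the pair $(x,s)$ gives the lower bounds. At the center, where $v=e$, it gives the upper bounds. □

### 4.3 Steps that can be taken

**Lemma 4.3** *There is a constant $c_0\in(0,\frac12]$ such that (9) holds at every triple of level $\nu$ with $\delta(x,s;\mu)\le1/16$, for every $\theta$ with $0<\theta\le c_0\nu^\beta$.*

**Proof:** Put $\theta_0=\nu^\beta/2$ and $\nu'=(1-\theta_0)\nu$. Lemma 4.1(i) gives $E(\nu,\nu')=O(\mu)$. By Lemma 4.2, it follows that $x_\kappa(\nu')^Ts+x^Ts_\kappa(\nu')=O(\mu)$. Define
$$g=\frac\theta{\theta_0}\left(\frac{P(w)^{-1/2}x_\kappa(\nu')}{\sqrt\mu}-v\right),\qquad h=\frac\theta{\theta_0}\left(\frac{P(w)^{1/2}s_\kappa(\nu')}{\sqrt\mu}-v\right).$$
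By Lemma 2.1, $\|g\|_F$ and $\|h\|_F$ are $O(\theta\nu^{-\beta})$.

The difference between the center at level $\nu'$ and $(x,y,s)$, multiplied by $\theta/\theta_0$, solves the first two equations of (4). Hence $d_x-g$ lies in the null space of $AP(w)^{1/2}$, and $d_s-h$ lies in its orthogonal complement. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto these two spaces, and put
$$\bar q=\Pi^\perp g+\Pi h,\qquad r=(1-\theta)^\kappa v^{-1}-v .$$
Then $\Pi^\perp d_x+\Pi d_s=\bar q$, and (5) gives $\Pi d_x+\Pi^\perp d_s=r-\bar q$. So
$$\|d_x\|_F^2+\|d_s\|_F^2=\|\bar q\|_F^2+\|r-\bar q\|_F^2 .$$
Here $\|\bar q\|_F=O(\theta\nu^{-\beta})$ and $\|r\|_F\le2\delta+\theta\|v^{-1}\|_F\le\frac18+O(\theta)$. Thus (9) holds if $c_0$ is small enough. □

### 4.4 Steps that cannot be taken

A sequence of $\gamma$-central triples $(x^i,y^i,s^i)$ of levels $1=\nu_0\ge\nu_1\ge\dots>0$ is called *$\gamma$-admissible* if
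$$(x^{i+1})^Ts^i+(x^i)^Ts^{i+1}\le2N\mu_i/\gamma\quad\text{for all }i,\qquad\text{where }\mu_i=\zeta^2\nu_i^\kappa . \tag{11}$$

Newton steps satisfy (11) automatically. Indeed, the inner product of $e$ with the third equation of (4) gives $s^T\Delta x+x^T\Delta s=N\mu^+-x^Ts$, whatever the scaling $u$ is. After a step of length $t\in(0,1]$, the left-hand side of (11) therefore equals $(2-t)x^Ts+tN\mu^+$. This is at most $2N\mu_i/\gamma$ whenever $\mu^+\le\mu_i/\gamma$. In particular, the iterates of Figure 1 form a $\frac14$-admissible sequence.

**Lemma 4.4** *If $\beta>0$, there is a constant $C_1\ge1$ such that every $\gamma$-admissible sequence satisfies*
$$1-\nu_{i+1}/\nu_i\le C_1\nu_i^\beta,\qquad\nu_{i+1}^{-\beta}-\nu_i^{-\beta}\le C_1\qquad\text{for all }i .$$

**Proof:** Put $\theta_i=1-\nu_{i+1}/\nu_i$. By Lemma 4.2 and (11),
$$E(\nu_i,\nu_{i+1})\le2\Gamma^2N\mu_i/\gamma=O(\nu_i^\kappa). \tag{12}$$
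Lemma 4.1(ii) gives a constant $\bar\nu>0$ such that $\theta_i=O(\nu_i^\beta)$ whenever $\nu_i\le\bar\nu$. After decreasing $\bar\nu$, we may also assume that $\theta_i\le\frac12$ for these $i$. Then
$$\nu_{i+1}^{-\beta}-\nu_i^{-\beta}=\nu_i^{-\beta}\big((1-\theta_i)^{-\beta}-1\big)=O(1).$$

Now let $\nu_i>\bar\nu$. The first inequality of the lemma holds with the constant $\bar\nu^{-\beta}$. For the second it suffices to bound $\nu_{i+1}$ away from 0, so suppose that $\nu_{i+1}<\bar\nu/2$. Then (10) and (12) give $\psi_\kappa(\nu_{i+1})\le\psi_\kappa(\nu_i)+O(1)$. Since $\psi_\kappa$ is bounded on $[\bar\nu,1]$ and tends to $+\infty$ at 0, the level $\nu_{i+1}$ exceeds a positive constant. □

### 4.5 Iteration bounds

**Theorem 4.5** *Let $(P)$ and $(D)$ satisfy (1) and have growth exponent $\alpha$. Let $\zeta>0$ be arbitrary and let $\kappa\in(0,1]$ be rational. Then the following holds as $\varepsilon\downarrow0$.*

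*(i) If $\alpha+\kappa\le1$, the algorithm in Figure 1 finds an $\varepsilon$-solution in $O(\log(1/\varepsilon))$ steps.*

*(ii) If $\alpha+\kappa>1$, it takes*
$$\Theta\big(\varepsilon^{-(\alpha+\kappa-1)/(2\kappa)}\big)$$
*steps. For each fixed $\gamma$, every $\gamma$-admissible sequence needs at least this order of steps to reach an $\varepsilon$-solution.*

*In particular, for $\kappa=1$ and $\alpha>0$ the number of steps is $\Theta(\varepsilon^{-\alpha/2})=\Theta(\sqrt{R(\varepsilon)})$.*

**Proof:** At the start of a main iteration we have $x^Ts=N\zeta^2\nu^\kappa$, and the residuals are $\nu r_b^0$ and $\nu r_c^0$. So the algorithm has stopped once $\nu\le c_1\varepsilon^{1/\kappa}$, for a constant $c_1>0$. By Lemma 4.3, each main iteration uses $\theta\ge c_0\nu^\beta/2$.

If $\beta=0$, the level decreases geometrically, which proves (i). If $\beta>0$, each main iteration increases $\nu^{-\beta}$ by at least $\beta\theta\nu^{-\beta}\ge\beta c_0/2$. So there are $O(\varepsilon^{-\beta/\kappa})$ main iterations, each consisting of four steps.

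Conversely, if the $i$-th member of a $\gamma$-admissible sequence is an $\varepsilon$-solution, then $N\gamma\zeta^2\nu_i^\kappa\le\varepsilon$. By Lemma 4.4, $i\ge(\nu_i^{-\beta}-1)/C_1=\Omega(\varepsilon^{-\beta/\kappa})$. □

For Example 3.7 the number of steps is thus $\Theta(\varepsilon^{-1/2})$, for every $\kappa$. For the weakly infeasible problem (b) with $k=1$ and $l=2^N-1$, the 1-path costs $\Theta(\varepsilon^{-2^{N-1}})$ steps. By Theorem 3.8, no pair with $N$ cones that satisfies (1) has a higher order on this path.

We now return to the original algorithm of [16]. It has $\kappa=1$ and a constant $\theta$, and it centers until $\delta<1/16$. We say that it *breaks down* at level $\nu$ if the feasibility step from that level leaves $\mathcal K_+\times\mathcal K_+$ or yields $\delta>1/\sqrt2$.

**Corollary 4.6** *Assume (1), and suppose that there is no optimal pair with vanishing gap. For every $\zeta>0$ and every constant $\theta\in(0,\frac12]$, the algorithm of [16], run without its stopping test, breaks down. It does so at a level $\nu\asymp\theta^{2/\alpha}$.*

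**Proof:** By Lemma 3.2(ii), $\beta=\alpha/2>0$. By Lemma 4.3 and Proposition 2.4, there is no breakdown as long as $\theta\le c_0\nu^{\alpha/2}$. Until a breakdown the iterates are $\frac14$-admissible, so by Lemma 4.4 a successful step requires $\theta\le C_1\nu^{\alpha/2}$. Hence a breakdown occurs, at a level between $(1-\theta)(\theta/C_1)^{2/\alpha}$ and $(\theta/c_0)^{2/\alpha}$. □

**Corollary 4.7** *The algorithm in Figure 1 takes $O(\log(1/\varepsilon))$ steps on every feasible pair with $N$ cones and no duality gap if and only if $\kappa\le2^{-N}$.*

**Proof:** By Theorem 3.8, the largest growth exponent of such a pair is $1-2^{-N}$, and it is attained. Now apply Theorem 4.5. □

## 5 Concluding remarks

We have determined the cost of following the infeasible path of [16] on every SOCO pair that is not strongly infeasible and has no optimal solution with vanishing gap. On such pairs, dynamic updates prevent the breakdown of the method, but they cannot restore a logarithmic bound. The number of cones alone determines which powers of $1/\varepsilon$ are possible.

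Two limitations should be kept in mind. First, the estimates are asymptotic in $\varepsilon$, with constants that depend on the data. Second, the lower bound concerns methods that keep $x^Ts/\nu^\kappa$ between two positive constants and stay in a wide neighborhood. It does not apply to self-dual embeddings, or to IIPMs in which this ratio is allowed to drift.

The proof of Lemma 3.4 uses in an essential way that each cone has rank two. It would be interesting to find the set that replaces $\mathcal F_N$ for semidefinite cones of a given order, and to compute $\alpha$ from the data without following the path.

## A Technical lemmas

Determinant bounds for systems of midpoint relations, like the one below, also occur in the study of mediated sets [15].

**Lemma A.1** *Let $\alpha>0$ with $\alpha\notin\mathcal F_N$. Let $\Sigma\subset\mathbf R$ be a finite set that contains $0,1,-\alpha,1-\alpha$ and numbers $\sigma_j^-,\sigma_j^0,\sigma_j^+$ with $\sigma_j^-+\sigma_j^+=2\sigma_j^0$, $1\le j\le N$. Then there are $\alpha'\in(0,\alpha)$ and a strictly increasing map $z:\Sigma\to\mathbf R$ with $z(0)=0$, $z(1)=1$, $z(-\alpha)=-\alpha'$, $z(1-\alpha)=1-\alpha'$ and*
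$$\big(z(\sigma_j^-)-z(\sigma_j^0)\big)+\big(z(\sigma_j^+)-z(\sigma_j^0)\big)=0,\qquad1\le j\le N. \tag{13}$$

**Proof:** Since $\alpha\ne1$, the numbers $0,1,-\alpha,1-\alpha$ are distinct. Substitute
$$z(0)=0,\qquad z(1)=t,\qquad z(-\alpha)=a,\qquad z(1-\alpha)=a+t$$
in (13), and collect the remaining values of $z$ in a vector $\hat z$. We obtain $N$ equations $M\hat z+af+tg=0$. The identity map solves them, with $(a,t)=(-\alpha,1)$.

Suppose that $f$ lies in the column space of $M$. Then we can keep $t=1$, increase $a$ slightly, and restore the equations by a small change of $\hat z$. The resulting map is close to the identity and hence strictly increasing, so the lemma holds with $\alpha'=-a$.

Suppose that $f$ does not lie in this space. Let $M_0$ consist of columns of $M$ that form a basis of it. Restrict attention to a set of rows on which $[M_0\ f]$ is square and nonsingular. Since $g-\alpha f$ is a combination of the columns of $M_0$, on these rows we have
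$$\alpha=\frac{\det[M_0\ g]}{\det[M_0\ f]} .$$
In either matrix, each value $z(\sigma)$ is represented by a unit vector or by zero. By (13), each row is thus a sum of two vectors that have at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix all of whose rows are such vectors is totally unimodular. By multilinearity, both determinants are integers of absolute value at most $2^N$. This gives $\alpha\in\mathcal F_N$, a contradiction. □

The next construction is known [9]. We include it because we need the three properties listed.

**Lemma A.2** *Let $k,l$ be coprime positive integers with $k+l\le2^N$, and let $\mathcal K$ be a product of $N$ three-dimensional cones. There are a matrix $A$ of full row rank and a vector $c$ such that $S=\{y=(\xi;\eta;u_1;\dots;u_{N-1}):c-A^Ty\in\mathcal K\}$ has the following properties.*

*(i) Every $y\in S$ satisfies $\xi,\eta>0$ and $\xi^k\eta^l\ge1$.*

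*(ii) Any $\xi,\eta>0$ with $\xi^k\eta^l\ge1$ extend to a point of $S$ with $0<u_i\le\max\{1,\xi,\eta\}$ for all $i$.*

*(iii) There is a $y^\circ$ with $c-A^Ty^\circ\in\mathcal K_+$.*

**Proof:** The conditions $z_1,z_2\ge0$ and $u^2\le z_1z_2$ say that $(z_1+z_2;\,z_1-z_2;\,2u)$ lies in a three-dimensional cone. We maintain a monomial $z_1^{a_1}z_2^{a_2}z_3^{a_3}$ in three distinct symbols. Its exponents are nonnegative integers, their sum is a power of two, and exactly two of them are odd. We start with the symbols $\xi,\eta,1$ and the exponents $k,\ l,\ 2^N-k-l$.

As long as the sum exceeds 2, number the symbols so that $a_1\le a_2$ are the odd exponents. Introduce a new variable $u$ with the cone constraint $u^2\le z_1z_2$, and pass to the monomial
$$u^{a_1}z_2^{(a_2-a_1)/2}z_3^{a_3/2}.$$
The sum of the exponents is halved. Since $a_1$ is odd, again exactly two exponents are odd. In particular, $u$ is one of the two factors in the next constraint, so $u\ge0$. After $N-1$ such steps the monomial is $z_1z_2$, and the last cone imposes $1\le z_1z_2$. Every variable occurs in some cone, so $A$ has full row rank and $\xi,\eta\ge0$.

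On $S$ each monomial is at least the square of the next one, which proves (i). Choosing $u=\sqrt{z_1z_2}$ in every step gives equality throughout, which proves (ii). For (iii), take $\xi=\eta=2$ and each $u$ slightly smaller than $\sqrt{z_1z_2}$. □
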